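# Positive Cycles in Negatively Reweighted Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative tree reweighted belief propagation bounds the log partition function from below by giving positive weight to the edges of one tree and to no others. We ask how much of a graph can carry positive weight in such a bound, once larger regions and arbitrary counting numbers are allowed. If the bound must hold for all discrete models, its positive part fits inside a Bayesian network whose families are regions, and it cannot improve on structured mean field to leading order at weak coupling. Zero-field Ising models escape this restriction. On any triangle-free graph, *every* edge can have the same weight $s>9/8$, provided the two-edge paths receive large negative weights. Each spin-symmetric stationary point is then a lower bound, whatever the couplings. The constant $9/8$ is sharp for this construction. At weak coupling on $\Delta$-regular graphs, the new bound recovers nearly $8/9$ of the interaction term, where a positive tree recovers at most $2/\Delta$.

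## 1 INTRODUCTION

Many approximations to the log partition function of a Markov random field replace its entropy by a weighted sum of local entropies. Loopy belief propagation gives every edge weight one, and may err in either direction. Tree reweighted belief propagation (TRBP) averages over spanning trees and guarantees an upper bound (Wainwright et al., 2005).

Lower bounds are harder to obtain. Liu and Ihler (2010) showed that the TRBP equations produce one when a single tree has a positive coefficient and all other trees have negative ones. The edges of that tree then have weight at least one, and the other edges have weight at most zero. Structured mean field has the same shape: it chooses a sparse skeleton in advance and models dependence only along it. On a graph of high degree, most interactions lie outside any such skeleton.

The single positive tree comes from the method of proof, a reversed Jensen's inequality. This raises the question of whether the bound itself needs it. Can negative weights placed elsewhere pay for positive weights on cycles, or even on the whole graph?

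In this paper we give two contrasting answers. For bounds valid over all alphabets, we determine exactly which families of regions can be positive together: those covered by a Bayesian network. For zero-field Ising models on triangle-free graphs, we construct a lower bound that is positive on every edge and uses regions of only three variables. Its weights do not depend on the couplings. When the girth is at least seven, they do not depend on the graph either. To our knowledge, these are the first counting numbers that guarantee a lower bound on frustrated models while being positive on graphs of arbitrarily large average degree. With four states per variable, no such weights on triples exist even for a 3-regular graph.

Section 2 sets up region based approximations, and Section 3 treats general alphabets. Sections 4–5 define the Ising weights and prove two lemmas, which Section 6 combines into the bound. Section 7 reviews earlier work, Section 8 gives examples and proves sharpness, and Section 9 lists open questions.

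## 2 BACKGROUND

Let $x=\{x_i : i\in V\}$ be $n$ variables with finite alphabets. Let $\mathcal R$ be a family of nonempty subsets of $V$, called *regions*, which contains the singletons and is closed under taking nonempty subsets. A model is a real function $\theta(x)=\sum_{\alpha\in\mathcal R}\theta_\alpha(x_\alpha)$, with log partition function $\Phi(\theta)=\log\sum_x e^{\theta(x)}$.

*Beliefs* are strictly positive distributions $\tau=\{\tau_\alpha\}$ on the regions that agree under marginalization. Real *counting numbers* $c_\alpha$ define the negative free energy

$$\Psi(\tau)=\langle\theta,\tau\rangle+\sum_{\alpha}c_\alpha H(\tau_\alpha),$$

whose stationary points are what generalized and fractional belief propagation compute (Yedidia et al., 2005; Wiegerinck and Heskes, 2003). The *weight* of $S\in\mathcal R$ is

$$\mu_S=\sum_{\alpha\supseteq S}c_\alpha .$$

As usual, we require $\mu_{\{i\}}=1$ for every node. When the regions are nodes and edges, the entropy term is $\sum_iH_i-\sum_e\mu_eI_e$, where $I_e$ is mutual information. Negative TRBP takes $\mu_e=\sum_{T\ni e}w_T$, where the tree coefficients $w_T$ sum to one and exactly one is positive.

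### 2.1 THE ERROR AT A STATIONARY POINT

We use the standard reparameterization identity (Wainwright et al., 2003; Behjoo and Chertkov, 2024) in the following form.

**Lemma 2.1.** *Beliefs $\tau$ are stationary if and only if $\theta(x)-\sum_\alpha c_\alpha\log\tau_\alpha(x_\alpha)$ is constant. In that case*

$$\Phi(\theta)-\Psi(\tau)=\log\Xi(\tau),\qquad \Xi(\tau)=\sum_x\prod_\alpha\tau_\alpha(x_\alpha)^{c_\alpha}.$$

*Proof.* Fix a positive product distribution $p^0$. Every function has a unique orthogonal decomposition $\sum_Sf_S$ in $L^2(p^0)$, where $f_S$ depends on $x_S$ and has mean zero in each argument. Consistency of the beliefs says that

$$\tau_\alpha=p^0_\alpha\Big(1+\sum_{\emptyset\ne S\subseteq\alpha}f_S\Big)\tag{1}$$

with components $f_S$ that do not depend on $\alpha$. These components are therefore free local coordinates. Put $g=\theta-\sum_\alpha c_\alpha\log\tau_\alpha$. The gradient of $\Psi$ in $f_S$ is the component $g_S$, so stationarity means that $g$ is constant. The constant is $\mathbb E_{p^0}[g(1+\sum_Sf_S)]=\Psi(\tau)$. Exponentiating and summing over $x$ gives the identity. □

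Any beliefs are stationary for some model. We call the counting numbers *valid* if every stationary point of every model, over all finite alphabets, gives a lower bound. By the lemma, this means that $\Xi(\tau)\ge1$ for all beliefs.

## 3 THE POSITIVE NETWORK

A *network* on $\mathcal R$ is an ordering of $V$ together with, for each node $v$, a region $F_v$ whose last element is $v$. It represents the distributions $\prod_vq(x_v\mid x_{F_v\setminus v})$. It *covers* a set $S$ if $S\subseteq F_v$ for the last element $v$ of $S$. Networks are the general form of the positive tree.

**Theorem 3.1.** *If the counting numbers are valid, then no weight lies in $(0,1)$, and some network on $\mathcal R$ covers every $S$ with $\mu_S>0$. Conversely, every network has valid counting numbers with weight one on the sets it covers and zero elsewhere.*

*Proof.* Take binary spins and $\chi=\prod_{i\in S}x_i$. Let $\tau$ be the marginals of the distribution proportional to $1+\chi/2$. Then $\Xi=\mathbb E(1+\chi/2)^{\mu_S}$ under the uniform distribution, which is below one if $0<\mu_S<1$.

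Now let $\mathcal H$ be a nonempty family of sets of positive weight, each of size at least two. We claim that for some $v\in\bigcup\mathcal H$, the union $U_v$ of the members containing $v$ is a region.

Suppose not. Let the state of each $v\in\bigcup\mathcal H$ be a sign vector $(y_{v,S})_{v\in S\in\mathcal H}$ with a prescribed product. Prescribe $-1$ at one node and $+1$ at the others. For $0<\rho<1$, put

$$\chi_S=\prod_{v\in S}y_{v,S},\qquad \tau_\alpha=p^0_\alpha\prod_{S\in\mathcal H,\ S\subseteq\alpha}(1+\rho\chi_S),$$

where $p^0$ is uniform. No region contains $U_v$, so $\tau_\alpha$ involves only a proper subset of the signs at $v$. Under $p^0$ these signs are independent and uniform. Summing out $x_v$ therefore removes exactly the factors with $v\in S$, and the beliefs are consistent.

However, $\prod_{S\in\mathcal H}\chi_S=-1$ in every configuration, so some $\chi_S$ always equals $-1$. Hence

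$$\Xi=\mathbb E_{p^0}\prod_{S\in\mathcal H}(1+\rho\chi_S)^{\mu_S}\longrightarrow0\qquad(\rho\to1),$$

contradicting validity.

Apply the claim to all positive sets of size at least two. Place the resulting node $v$ last, set $F_v=U_v$, delete the sets containing $v$, and repeat. Nodes never chosen come first, with $F_v=\{v\}$. This network covers every positive set.

For the converse, use the entropy $\sum_v[H(\tau_{F_v})-H(\tau_{F_v\setminus v})]$. It has the stated weights, and $\Xi=\sum_x\prod_v\tau(x_v\mid x_{F_v\setminus v})=1$. □

If $\mathcal H$ is a 3-regular graph and regions have at most three variables, the counterexample is a pairwise model with four states per node.

The theorem limits the accuracy of valid bounds. Let $\theta=\log p^0+\beta\phi$, where $p^0$ is a positive product distribution and $\phi=\sum_{S\in\mathcal R}\phi_S$ is decomposed as in Lemma 2.1. Then $\Phi=\frac{\beta^2}2\sum_S\|\phi_S\|^2+O(\beta^3)$. Write $\Phi_D$ for the optimal structured mean field bound over a network $D$.

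**Corollary 3.2.** *Take valid counting numbers and the network $D$ of Theorem 3.1. Along any stationary points $\tau^\beta=p^0+O(\beta)$, we have $\Psi(\tau^\beta)\le\Phi_D+O(\beta^3)$.*

*Proof.* In the coordinates (1), since $\mu_{\{i\}}=1$,

$$\Psi=\beta\sum_S\langle\phi_S,f_S\rangle-\sum_\alpha c_\alpha\,\mathrm{KL}(\tau_\alpha\|p^0_\alpha)=\sum_S\Big[\beta\langle\phi_S,f_S\rangle-\frac{\mu_S}2\|f_S\|^2\Big]+O(\|f\|^3).$$

Stationarity gives $\beta\phi_S=\mu_Sf_S+O(\beta^2)$, so

$$\Psi(\tau^\beta)=\frac{\beta^2}2\sum_{S:\,\mu_S\ne0}\frac{\|\phi_S\|^2}{\mu_S}+O(\beta^3).\tag{2}$$

Structured mean field maximizes $\beta\,\mathbb E_q\phi-\mathrm{KL}(q\|p^0)$. By Pinsker's inequality, its optimizer is within $O(\beta)$ of $p^0$. Writing its conditionals as $p_v^0(1+\sum_{v\in S\subseteq F_v}f_S)$ and expanding in the same way gives

$$\Phi_D=\frac{\beta^2}2\sum_{S\text{ covered}}\|\phi_S\|^2+O(\beta^3).$$

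Every positive term of (2) has $S$ covered and $\mu_S\ge1$. □

We call the ratio of a bound's $\beta^2$ coefficient to that of $\Phi$ its *efficiency*. If regions have at most $d$ variables, a network covers at most $(d-1)n$ edges. For pair interactions of equal strength on a $\Delta$-regular graph, the efficiency of valid counting numbers is thus at most $2(d-1)/\Delta$.

## 4 NEGATIVE PATH WEIGHTS

From now on, $x_i\in\{\pm1\}$ and $G=(V,E)$ is triangle-free with maximum degree $\Delta$. The model is $\theta(x)=\sum_{(i,j)\in E}J_{ij}x_ix_j$. A *path* $\pi=(i,j,k)$ is an unordered pair of edges meeting at $j$. The regions are the nodes, the edges, and the nonempty subsets of the node sets of paths. For $s,u,t>0$, we use the entropy

$$\sum_iH_i-s\sum_{e\in E}I_e+\sum_{\pi=(i,j,k)}\big[u\,I(x_i;x_k\mid x_j)+t\,I(x_i;x_k)\big].\tag{3}$$

Every edge has weight $s$. Each path contributes weight $-u$ to its triple and $-(u+t)$ to its pair of endpoints.

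The two path terms ask the endpoints to be both conditionally and marginally independent. A binary middle variable cannot satisfy both requests while being correlated with both endpoints (Pearl, 1988). The four-state variables of Section 3 can. We will use this conflict to pay for the positive cycles.

Call beliefs *symmetric* if they are invariant under $x\to-x$. They are determined by the edge correlations $\rho_e$ and the endpoint correlations $r_{ik}$. Stationarity in $(\rho,r)$ implies full stationarity, because the function $g$ of Lemma 2.1 is even and has no odd components. Define

$$I(\rho)=\tfrac12\sum_{y=\pm1}(1+\rho y)\log(1+\rho y),\qquad \eta(\rho)=-\tfrac12\log(1-\rho^2).$$

We have $I(\rho)\le\rho^2/2+\rho^4$, $\ \eta(\rho)\ge\rho^2/2$ and $\eta''\ge1$.

On one path, write $y=x_ix_j$, $z=x_jx_k$, and $(a,b,r)=(\rho_{ij},\rho_{jk},r_{ik})$. The triple belief is proportional to $P=1+ay+bz+ryz>0$. Under the uniform distribution on spins,

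$$\Xi=\mathbb E\prod_{(i,j)\in E}(1+\rho_{ij}x_ix_j)^s\prod_\pi R_\pi,\qquad R_\pi=\Big[\frac{(1+ay)(1+bz)}{P}\Big]^u(1+ryz)^{-t}.\tag{4}$$

We will test (4) against a distribution that scales the two edge correlations by $\kappa_1,\kappa_2$ and leaves the endpoints uncorrelated. The mean of $\log R_\pi$ is then the affine function

$$\Lambda(\kappa_1,\kappa_2)=\tfrac14\sum_{y,z}(1+\kappa_1ay+\kappa_2bz)\log R_\pi(y,z).$$

**Lemma 4.1.** *Suppose $|a|\ge|b|$ and $t\ge34u$.*

*(i) For all $\kappa\in[0,1]$, we have $\Lambda(\kappa,0)\ge\frac u4a^2\eta(b)$ and $\Lambda(0,\kappa)\ge0$.*

*(ii) For each $\kappa\in(\frac12,\frac34)$ there is $\epsilon>0$, depending only on $\kappa$, such that $\Lambda(\kappa,\kappa)\ge0$ whenever $|a|\le\epsilon$ and $t\ge u/(\frac34-\kappa)$.*

*Proof.* By flipping signs, assume $a\ge b\ge0$. Put $\delta=r-ab$ and $K=1/[(1-a^2)(1-b^2)]$. We use two factorizations of $P$.

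First, $P=(1+ay)(1+m_yz)$ with $m_y=b+\delta y/(1+ay)$. Averaging over $z$ gives

$$\Lambda(\kappa,0)=u\Big[\sum_y\tfrac{1+\kappa ay}2\eta(m_y)-\eta(b)\Big]+t\eta(r)\ \ge\ t\eta(r)-u\eta(b).\tag{5}$$

Second, $P=(1+ay)(1+bz)(1+\zeta)$ with $\zeta=K\delta(y-a)(z-b)$. When the coefficients $1+\kappa ay+\kappa bz$ are nonnegative, the inequality $-\log(1+\zeta)\ge-\zeta$ gives

$$\Lambda(\kappa,\kappa)\ge uK(2\kappa-1)\,ab\,\delta+\tfrac t2r^2.\tag{6}$$

(i) At $\kappa=1$, the variable $m_y$ in (5) has mean $b$ and variance $\delta^2/(1-a^2)$. Since $\eta''\ge1$,

$$\Lambda(1,0)\ge\tfrac u2\delta^2+\tfrac t2r^2\ge\tfrac u4a^2b^2.\tag{7}$$

This did not use $a\ge b$, so it also holds for $\Lambda(0,1)$. As $\Lambda$ is affine, the second assertion follows from the first at $\kappa=0$.

Suppose $b\ge3/4$. Positivity of $P(-1,-1)$ gives $r>2b-1$, so $1-r^2\le2(1-b^2)$. Hence $\eta(r)\ge\eta(b)-\frac12\log2\ge\eta(b)/7$, and (5) proves the first assertion.

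Suppose $b<3/4$, so that $\eta(b)\le b^2$. By (7), it suffices to show $\Lambda(0,0)\ge\frac u4a^2b^2$. If $r\le ab/2$, this follows from (6). If $r>ab/2$, there are two cases.

- For $a\le1/2$ we have $K\le2$, and (6) gives $\Lambda(0,0)\ge(t/2-4u)r^2$.
- For $a>1/2$ we have $b<4r$, and (5) gives $\Lambda(0,0)\ge(t/2-16u)r^2$.

Both bounds are at least $ur^2\ge\frac u4a^2b^2$.

(ii) Put $\gamma=\frac34-\kappa$ and $\nu=K(2\kappa-1)$. For small $\epsilon$ we have $0<\nu\le\frac12$. If $|r|\ge ab$, then $|\delta|\le2|r|$, and (6) is at least $(t/2-u)r^2\ge0$.

Otherwise $|\delta|\le2\epsilon^2$, and we can use the sharper bound $-\log(1+\zeta)\ge-\zeta+(\frac12-O(\epsilon))\delta^2$. Substituting $ab=r-\delta$ and $\frac12-\nu=2\gamma-O(\epsilon^2)$ gives

$$\frac{\Lambda(\kappa,\kappa)}u\ge\big(\tfrac12-\nu-O(\epsilon)\big)\delta^2+\nu r\delta+\frac t{2u}r^2\ge\gamma\delta^2+\nu r\delta+\frac{r^2}{2\gamma}\ge0.\qquad\square$$

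## 5 MATCHING THE CORRELATIONS

We next build the test distribution. Set $\Gamma=1$ if $G$ has no cycle shorter than seven, and $\Gamma=\Delta$ otherwise. All implicit constants in this section are absolute.

**Lemma 5.1.** *Let $\epsilon$ be sufficiently small, and suppose $\sum_{e\ni v}A_e^2\le\epsilon^2/\Gamma$ at every node. Then there is a symmetric distribution $q$ with correlation $A_e$ on each edge, correlation zero between the endpoints of each path, and*

$$n\log2-H(q)\le\big(\tfrac12+O(\epsilon)\big)\sum_eA_e^2.\tag{8}$$

*Proof.* Order the nodes, and regard $A$ as a symmetric matrix that vanishes off $E$.

*Case $\Gamma=\Delta$.* We use the conditional linear construction of Qaqish (2003). By Cauchy–Schwarz, the rows of $A$ have $\ell_1$ norm at most $\epsilon$. Suppose $x_{<v}$ has covariance $\Sigma$, the corresponding block of $\mathrm{Id}+A$. Let $\mathbf a=(A_{iv})_{i<v}$, and draw $x_v$ with conditional mean $h_v=\mathbf a^\top\Sigma^{-1}x_{<v}$.

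The $\ell_1$ and $\ell_2$ operator norms of $\Sigma^{-1}$ are at most $1/(1-\epsilon)$. Therefore

$$|h_v|\le\frac\epsilon{1-\epsilon},\qquad \mathbb E[x_vx_{<v}]=\mathbf a,\qquad \mathbb Eh_v^2\le\frac{\|\mathbf a\|_2^2}{1-\epsilon}.$$

By induction, $q$ has covariance $\mathrm{Id}+A$. The endpoints of a path are nonadjacent, so they are uncorrelated. The identity $n\log2-H(q)=\sum_v\mathbb EI(h_v)$ gives (8).

*Case of girth at least seven.* For nodes at distance one or two, let $\omega_{vw}$ be the product of $|A_e|$ along their unique shortest path. For such pairs with $w<v$, choose coefficients in the box

$$|L_{vw}-A_{vw}|\le C_0\epsilon\,\omega_{vw}\ \ \text{(edges)},\qquad |L_{vw}|\le3\omega_{vw}\ \ \text{(distance two)}.\tag{9}$$

Set all other $L_{vw}$ to zero. The constant $C_0$ is fixed below, and we assume $C_0\epsilon\le1/10$. Thus $|L_{vw}|\le3\omega_{vw}$ throughout, and $\sum_wL_{vw}^2=O(\epsilon^2)$.

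Let $\xi$ be a vector of independent uniform signs. Put $\ell_v=\sum_wL_{vw}\xi_w$, and let $h_v$ be $\ell_v$ clipped to $[-1,1]$. Given $\xi$, draw the spins independently with means

$$\xi_v(1-|h_v|)+h_v\in[-1,1].$$

This distribution is symmetric. For $w<v$, averaging over $\xi_v$ gives

$$\mathbb E[x_vx_w]=L_{vw}+\mathbb E[(h_v-\ell_v)\xi_w]+\mathbb E[h_v(h_w-\xi_w|h_w|)].\tag{10}$$

Let $D_if$ be half the change in $f$ as $\xi_i$ goes from $-1$ to $1$. The middle term of (10) equals $\mathbb ED_w(h_v-\ell_v)$. Its magnitude is at most $|L_{vw}|\Pr(|\ell_v|>\frac12)=O(\epsilon^2)|L_{vw}|$.

For the last term, we use

$$|\mathrm{Cov}(f,g)|\le\sum_i\|D_if\|_2\,\|D_ig\|_2 ,$$

which follows by grouping Fourier coefficients by their smallest index and applying Cauchy–Schwarz. The function $h_v$ has mean zero and $|D_ih_v|\le|L_{vi}|$. The function $g=h_w-\xi_w|h_w|$ has $|D_ig|\le2|L_{wi}|$ for $i\ne w$, and $\|D_wg\|_2=O(\epsilon)$. Hence

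$$\big|\mathbb E[x_vx_w]-L_{vw}\big|\le O(\epsilon)|L_{vw}|+2\sum_{i<w}|L_{vi}L_{wi}|.\tag{11}$$

Suppose $v,w,i$ are pairwise within distance two. Their shortest paths have at most six edges in total, so they form a tree. This leaves two possibilities.

- If $v,w$ are adjacent, then $i$ neighbors one of them. The sum in (11) is $O(\epsilon^2)\omega_{vw}$.
- If $v,w$ have a common neighbor $j$, then $i=j$ or $i$ neighbors $j$. The sum is at most $(1.1^2+O(\epsilon^2))\omega_{vw}$.

The implicit constants so far do not depend on $C_0$. Choose $C_0$ large and then $\epsilon$ small, so that (11) is at most $C_0\epsilon\,\omega_{vw}$ on edges and $3\omega_{vw}$ at distance two. The continuous map

$$L_{vw}\mapsto L_{vw}+A_{vw}-\mathbb E[x_vx_w]$$

then sends the box (9) into itself. By Brouwer's theorem it has a fixed point, at which the correlations are as required.

Finally, $H(x_v\mid x_{<v})\ge H(x_v\mid x_{<v},\xi_{<v})=\log2-\mathbb EI(h_v)$. Since $|h_v|\le|\ell_v|$ and $\mathbb E\ell_v^4\le3(\mathbb E\ell_v^2)^2$,

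$$n\log2-H(q)\le\big(\tfrac12+O(\epsilon^2)\big)\sum_{w<v}L_{vw}^2 .$$

Edges contribute at most $(1+O(\epsilon))\sum_eA_e^2$ to this sum, and pairs at distance two contribute $O(\epsilon^2)\sum_eA_e^2$. □

## 6 THE LOWER BOUND

**Theorem 6.1.** *For every $s_0>9/8$ there is a constant $C$ with the following property. Let $G$ be any triangle-free graph, and let*

$$s\ge s_0,\qquad u\ge Cs\Gamma,\qquad t\ge Cu.$$

*Then, for all couplings $J$, every symmetric stationary point of the approximation (3) satisfies $\Psi(\tau)\le\Phi(\theta)$.*

*Proof.* By Lemma 2.1, it suffices to show $\Xi\ge1$ for all symmetric beliefs. Choose $\kappa\in(\frac12,\frac34)$ such that

$$s_0\big(\kappa-\tfrac12\big)>\tfrac12\kappa^2.\tag{12}$$

This is possible because at $\kappa=3/4$ the inequality reads $s_0>9/8$. Fix a small $\epsilon$ depending only on $s_0$ and $\kappa$. Put $\sigma=\epsilon^2/(2\Gamma)$ and $C=\max\{34,\ 1/(\frac34-\kappa),\ 8/\epsilon^2\}$.

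Rank the edges by strength $|\rho_e|$, breaking ties arbitrarily. An edge is *dropped* if the stronger edges $f$ adjacent to it satisfy $\sum_f\rho_f^2\ge\sigma$. Otherwise it is *kept*. A kept edge is *isolated* if no other kept edge is adjacent to it, and *damped* otherwise.

Suppose a node meets at least two kept edges. The weakest was not dropped, so the others have total squared correlation below $\sigma$. All of them together have total below $2\sigma$. Every damped edge has such an endpoint, so the damped edges satisfy $\sum_{e\ni v}\rho_e^2\le\epsilon^2/\Gamma$ at every node.

Apply Lemma 5.1 with $A_e=\kappa\rho_e$ on damped edges and $A_e=0$ elsewhere. Then resample the two spins of each isolated edge $e$ from $\tau_e$, independently of everything else. The resulting distribution $q$ has correlations $0$, $\rho_e$ and $\kappa\rho_e$ on dropped, isolated and damped edges respectively. The endpoints of every path remain uncorrelated. Moreover,

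$$n\log2-H(q)\le\sum_{\text{isolated}}I(\rho_e)+\big(\tfrac12+O(\epsilon)\big)\kappa^2\sum_{\text{damped}}\rho_e^2 .\tag{13}$$

The Gibbs variational principle applied to (4) gives

$$\log\Xi\ge s\sum_{(i,j)\in E}\mathbb E_q\log(1+\rho_{ij}x_ix_j)+\sum_\pi\mathbb E_q\log R_\pi-\big(n\log2-H(q)\big).$$

Every path term is nonnegative. If the path has a dropped edge, this is Lemma 4.1(i). Otherwise both edges are damped, and Lemma 4.1(ii) applies. Assign each path term to the weaker of its two edges, and each term of (13) to its own edge. The total for each edge is then nonnegative:

- A dropped edge receives at least $-s\eta(\rho_e)+\frac u4\sigma\eta(\rho_e)\ge0$, by Lemma 4.1(i).
- An isolated edge receives at least $(s-1)I(\rho_e)\ge0$.
- A damped edge has
$$\mathbb E_q\log(1+\rho_ex_ix_j)=\kappa\rho_e\operatorname{artanh}\rho_e-\eta(\rho_e)\ge\big(\kappa-\tfrac12-O(\epsilon^2)\big)\rho_e^2.$$
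By (12), $s$ times this quantity covers its term in (13) when $\epsilon$ is small.

Hence $\log\Xi\ge0$. □

The proof extends in two ways. First, $\Psi$ remains a lower bound if external fields are added to the model, because $\Phi$ is even and convex in the fields. Second, suppose the model's graph has triangles. We may use (3) on a triangle-free spanning subgraph, with $\Gamma=\Delta$, and add arbitrary negative weights on the remaining edges. The first construction of Lemma 5.1 leaves those pairs uncorrelated, so each adds a nonnegative term.

### 6.1 FINDING A STATIONARY POINT

For moderate couplings, a stationary point can be found by solving a concave–convex saddle problem.

**Proposition 6.2.** *There is an absolute constant $\epsilon_1>0$ such that the following holds. Let $u\ge s$ and $\rho_0=\epsilon_1\sqrt{s/(u\Delta)}$, and suppose all $|J_e|\le s\rho_0/2$. On the box $|\rho_e|\le\rho_0$, $|r_{ik}|\le\rho_0^2$, the function $\Psi$ is strictly concave in $\rho$ and strictly convex in $r$. Its saddle point is stationary, and its value satisfies*

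$$\Psi\ge n\log2+s\sum_e\log\cosh(J_e/s).\tag{14}$$

*Proof.* Writing $I_\pi=\frac14\sum_{y,z}P\log P-I(a)-I(b)$ for the conditional mutual information,

$$\Psi=n\log2+\sum_e[J_e\rho_e-sI(\rho_e)]+\sum_\pi[uI_\pi+tI(r_{ik})].$$

The terms $I_\pi$ and $I(r)$ are strictly convex in $r$, with minima at $ab$ and $0$. Thus $\partial\Psi/\partial r_{ik}$ is positive at $r_{ik}=\rho_0^2$ and negative at $-\rho_0^2$. On the box,

$$\partial_aI_\pi=\tfrac14\sum_{y,z} y\log(1+\zeta)=-K\delta b+O(\delta^2)=O(\rho_0^3).$$

Also $1/P=1-ay-bz+O(\rho_0^2)$. Hence $\partial_a^2I_\pi=\frac14\sum1/P-1/(1-a^2)$ and $\partial_a\partial_bI_\pi=\frac14\sum yz/P$ are both $O(\rho_0^2)$.

An edge lies on fewer than $2\Delta$ paths. The path terms therefore change $\partial\Psi/\partial\rho_e$ by $O(\epsilon_1^2)s\rho_0$, and each row of the Hessian in $\rho$ by $O(\epsilon_1^2)s$ in $\ell_1$ norm. Since $I''\ge1$, a small $\epsilon_1$ makes $\Psi$ strictly concave in $\rho$, with its gradient pointing inward at $\rho_e=\pm\rho_0$.

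A saddle point exists by the minimax theorem, and the boundary signs force it to be interior. The path terms are nonnegative, so evaluating $\max_\rho\min_r\Psi$ at $\rho_e=\tanh(J_e/s)$ gives (14). □

Multiplying $(s,u,t)$ by a common factor above one preserves $\rho_0$ and the hypotheses of Theorem 6.1. Every model can therefore be brought into this range, at the price of a larger $s$.

## 7 OTHER RELATED WORK

The closest work is negative TRBP (Liu and Ihler, 2010). Liu and Ihler (2011) carried the idea to larger regions using a reverse Hölder inequality, with one positive weight for each eliminated variable. Minka (2005) obtained lower bounds from divergences of negative order, and Wiegerinck (2000) developed mean field over Bayesian networks. These arguments apply to every alphabet. Theorem 3.1 shows that any counting numbers of such generality must have a similar skeleton. The zero-one weights in its converse are the characteristic imsets of Studený et al. (2010).

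Lower bounds with all edges positive were known under assumptions on the potentials. The Bethe approximation is a lower bound for attractive binary models (Sudderth et al., 2008; Ruozzi, 2012) and under real stability (Straszak and Vishnoi, 2017). It can overestimate on a single frustrated cycle (Weller, 2015). Watanabe (2026) decomposes its error into terms that are all nonnegative exactly when the Ising model is unfrustrated. Theorem 6.1 assumes nothing about the signs or strengths of the couplings.

Mean field can also be improved outside the region based framework, for example by the third-order bound of Leisink and Kappen (2001), or by evaluating a rich trial distribution directly. We do not claim better numerical values than such methods. Our trial distribution appears only in the proof, and certifies a fixed set of local weights for all couplings at once.

The counterexample in Theorem 3.1 adapts the parity contradictions of Tseitin (1968), a standard obstruction to local relaxations (Grigoriev, 2001). The second construction in Lemma 5.1 is in the spirit of the local resampling that Shearer (1992) used to find large cuts in triangle-free graphs.

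## 8 EXAMPLES

### 8.1 THREE-NODE CHAIN

The smallest graph containing a path shows that $9/8$ cannot be lowered in Theorem 6.1.

**Proposition 8.1.** *Let $1\le s<9/8$. For all sufficiently large $u$ and all $t\ge u$, some zero-field Ising model on the regions of the three-node chain has a symmetric stationary point with $\Psi>\Phi$. The model can be taken to have couplings only on the two edges.*

*Proof.* Put $Y=s-\frac34$ and $\lambda=u/(u+t)$. Choose $a=b>0$ with $\lambda ta^2=Y$, so that $a\to0$ as $u\to\infty$. Let $r$ minimize $uI_\pi+tI(r)$. Then $\Psi$ is stationary in $r$, and suitable couplings on the two edges make it stationary in $a$ and $b$.

The minimizer lies in $[0,a^2]$ and satisfies $\frac u4\sum_{y,z} yz\log(1+\zeta)+t\operatorname{artanh}r=0$. This says that $\log R_\pi$ has no $yz$ component. It also gives

$$r=\lambda a^2(1+O(a^2)),\qquad \delta=-(1-\lambda)a^2(1+O(a^2)),$$

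so both $tr$ and $-u\delta$ equal $Y+O(a^2)$. Expanding the logarithms, the constant and linear components of $\log R_\pi$ are

$$Ya^2+\tfrac12Y(1-\lambda)a^2+\tfrac12Y\lambda a^2-Ya(y+z)+O(a^3).$$

The logarithm of the product in (4) is therefore $(s-Y)a(y+z)+(\frac32Y-s)a^2+O(a^3)$. Exponentiating and averaging,

$$\Xi=1+\big[(s-Y)^2+\tfrac32Y-s\big]a^2+O(a^3)=1+\tfrac12\big(s-\tfrac98\big)a^2+O(a^3)<1.\qquad\square$$

### 8.2 SPIN GLASSES

Let $G$ be triangle-free and $\Delta$-regular, with couplings $J_e=\pm\beta/\sqrt\Delta$. Section 3 and (14) give the following efficiencies as $\beta\to0$.

| Lower bound | Efficiency |
|---|---|
| Naïve mean field | $0$ |
| Negative TRBP, or mean field on a tree | at most $2/\Delta$ |
| Any valid counting numbers, or mean field on a network, with regions of size $d$ | at most $2(d-1)/\Delta$ |
| Theorem 6.1, with regions of size three | at least $1/s$, for any $s>9/8$ |

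With $s$ near $9/8$, the new bound exceeds every tree once $\Delta\ge3$, and every network on triples once $\Delta\ge5$.

At girth seven or more, its accuracy extends beyond this limit. Take $u=Cs$ and $t=Cu$. Proposition 6.2 then applies for all $\beta\le\beta_0$, where $\beta_0>0$ depends only on $s$. For independent uniform signs, Jensen's inequality gives $\mathbb E\Phi\le n\log2+\sum_e\log\cosh J_e$. Since $s\log\cosh(J/s)\ge s^{-1}\log\cosh J$, every choice of signs satisfies

$$\frac1s\big(\mathbb E\Phi-n\log2\big)\ \le\ \Psi-n\log2\ \le\ \Phi-n\log2 .$$

Three fixed weights thus certify nearly $8/9$ of the expected interaction term, uniformly in $n$ and $\Delta$, for couplings up to a constant multiple of the spin glass scale $1/\sqrt\Delta$.

## 9 CONCLUSION

Over general alphabets, the positive tree of negative TRBP can be enlarged to a Bayesian network and no further. For zero-field Ising models, negative weights on two-edge paths allow every edge of a triangle-free graph to be positive, with weights down to the threshold $9/8$.

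Our constants for $u$ and $t$ are large and unoptimized, and we have not tested the bound numerically. Theorem 6.1 covers only symmetric stationary points, so it gains nothing from external fields. It remains open whether a comparable bound holds at biased beliefs or with three states, and whether larger regions can bring the edge weight down to its Bethe value of one.

## References

H. Behjoo and M. Chertkov (2024). Exact fractional inference via re-parametrization and interpolation between tree-re-weighted and belief propagation algorithms. *TMLR*. arXiv:2301.10369.

D. Grigoriev (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259.

M. Leisink and H. Kappen (2001). A tighter bound for graphical models. *Neural Computation* 13.

Q. Liu and A. Ihler (2010). Negative tree reweighted belief propagation. *UAI*. arXiv:1203.3494.

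Q. Liu and A. Ihler (2011). Bounding the partition function using Hölder's inequality. *ICML*.

T. Minka (2005). Divergence measures and message passing. Microsoft Research technical report.

J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

B. Qaqish (2003). A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. *Biometrika* 90.

N. Ruozzi (2012). The Bethe partition function of log-supermodular graphical models. *NIPS*.

J. Shearer (1992). A note on bipartite subgraphs of triangle-free graphs. *Random Structures and Algorithms* 3.

D. Straszak and N. Vishnoi (2017). Belief propagation, Bethe approximation and polynomials. arXiv:1708.02581.

M. Studený, R. Hemmecke and S. Lindner (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*.

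E. Sudderth, M. Wainwright and A. Willsky (2008). Loop series and Bethe variational bounds in attractive graphical models. *NIPS* 20.

G. Tseitin (1968). On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic* II.

M. Wainwright, T. Jaakkola and A. Willsky (2003). Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Trans. Information Theory* 49.

M. Wainwright, T. Jaakkola and A. Willsky (2005). A new class of upper bounds on the log partition function. *IEEE Trans. Information Theory* 51.

Y. Watanabe (2026). The geometry of exact recovery in belief propagation. arXiv:2612.35983.

A. Weller (2015). Bethe and related pairwise entropy approximations. *UAI*.

W. Wiegerinck (2000). Variational approximations between mean field theory and the junction tree algorithm. *UAI*.

W. Wiegerinck and T. Heskes (2003). Fractional belief propagation. *NIPS* 15.

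J. Yedidia, W. Freeman and Y. Weiss (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Information Theory* 51.
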